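\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\gi}{\gamma_{\rm inc}}
\newcommand{\gd}{\gamma_{\rm dec}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{What a Small Trust-Region Radius Certifies under Probabilistic Models:\\
Sharp Termination Bounds and Second-Order Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
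Trust-region methods with probabilistic models are commonly stopped when the radius falls below a tolerance $r$. We determine what this test guarantees for a smooth objective that is bounded below. Suppose that each iteration is inaccurate with conditional probability at most $q$, where $q$ is below an explicit threshold $q_0$, and that the estimated decrease overstates the true one by a suitably small amount in mean. Then the gradient norm at the returned point is $O(r^{\kappa/(\kappa+2)})$ in probability, where $\kappa$ is determined by $q$ and the radius factors. This order is attained in the worst case. Hence the bound linear in $r$ that is used in the empirical quantile approach to chance constraints does not follow from such accuracy conditions. Even with Gaussian model errors, the worst-case order is $r\sqrt{\log(1/r)}$. When an iteration at radius $\Delta$ uses $\Delta^{-4}$ samples, we also find the worst-case order of the total sample cost for every $\kappa\neq4$. A modified termination rule restores the linear bound within $O(r^{-2})$ expected iterations. Finally, we prove the almost sure lim-type second-order convergence conjectured by Bandeira, Scheinberg, and Vicente, for objectives with a Lipschitz Hessian and models that are fully quadratic with probability at least $1/2$.
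\end{abstract}

\section{Introduction}
We study trust-region methods for the problem
\begin{equation}
\operatorname*{minimize}_{x\in\R^n}\ \Phi(x),
\end{equation}
where $\Phi$ is smooth and bounded below but is available only through random models and estimates. The motivating case is a chance-constrained program. Luo and Larson~\cite{LL} write the constraint $\P[c(x,\xi)\le0]\ge1-\alpha$ as $Q(x)\le0$, where $Q(x)$ is the $(1-\alpha)$-quantile of $c(x,\xi)$. They then minimize merit functions such as
\begin{equation}\label{eq:merit}
\Phi(x)=f(x)+\frac{\rho}{2}\max\{0,\,Q(x)+\mu/\rho\}^2,
\end{equation}
with $Q$ estimated from samples.

Their outer loop calls the trust-region method repeatedly, so every call must stop and return a nearly stationary point. A call ends at the first iteration $\tau$ whose radius $\Delta_\tau$ is at most $r$. With deterministic accurate models, this test gives $\|\nabla\Phi(x^\tau)\|=O(r)$. Theorem~6.4 of~\cite{LL} states a probabilistic analogue,
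\begin{equation}\label{eq:linear}
\P\big[\|\nabla\Phi(x^\tau)\|>\delta\big]\le \Psi_0\,r/\delta .
\end{equation}
With random models, however, the radius also shrinks through bad luck, and a long run gives many opportunities for this. We determine how much information about stationarity the radius retains. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\log_+=\max\{0,\log\}$.

\subsection{Literature review}
Conn, Scheinberg, and Vicente~\cite{CSV} proved first- and second-order convergence for deterministic derivative-free trust-region methods. Bandeira, Scheinberg, and Vicente~\cite{BSV} allowed the models to be accurate only with probability $1/2$. They proved that the gradient tends to zero almost surely. For their second-order measure they proved only that the limit inferior is zero, and they conjectured convergence of the whole sequence~\cite[Section~5]{BSV}. We are not aware of a proof of this conjecture.

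Larson and Billups~\cite{LB} and Chen, Menickelly, and Scheinberg~\cite{CMS} admitted random function estimates. Moment and tail conditions on such estimates appear in~\cite{PS,RVZ}. Probabilistic direct search is analyzed in~\cite{GRVZ1}, and Huang and Zhang~\cite{HZ} study its failure beyond the probability threshold. Recent accounts include~\cite{BCS} and, for adaptive sampling,~\cite{DSC,SCD}.

The complexity results of~\cite{BCMS,GRVZ2} bound the first time at which the true gradient is small. The algorithm cannot observe that time. The closest quantitative work is by Jin, Scheinberg, and Xie~\cite{JSX}. They compare the step parameter with a random walk, bound it from below before that time, and deduce sample complexity bounds. For fixed algorithmic parameters, their trust-region bound exceeds $\eps^{-6}$ by a power of $1/\eps$.

The idea of following the ratio of the gradient norm to the radius comes from~\cite{LB}, and its use with optional stopping comes from~\cite{LL}. We dominate this ratio by a random affine recursion. Our exponent $\kappa$ is the classical tail exponent of such recursions~\cite{Goldie,Kesten}, although we do not use those theorems.

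\subsection{Contributions}
The first three results hold under the smoothness and accuracy assumptions of Section~\ref{sec:alg}.
\begin{enumerate}
\item We find the worst-case order of the returned gradient in four regimes of model accuracy (Theorems~\ref{thm:stop} and~\ref{thm:lower}). For constant failure probabilities we also find the order of the second-order measure. The lower bounds disprove the supermartingale assertion from which \eqref{eq:linear} is derived.
\item For failure probabilities below the threshold, we bound the time spent at each ratio of gradient to radius (Theorem~\ref{thm:occ}). With $\Delta^{-4}$ samples per iteration, the worst-case cost of reaching tolerance $\eps$ then has order $\eps^{-6}$ if $\kappa>4$ and $\eps^{-4-8/\kappa}$ if $\kappa<4$, in probability.
\item In the same range, we give a termination rule that restores a linear bound. It requires no problem constants (Theorem~\ref{thm:rule}).
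\item We give a general condition under which a vanishing radius forces a Lipschitz stationarity measure to vanish (Theorem~\ref{thm:lim}). The conjecture of~\cite{BSV} follows, including the critical probability $1/2$ (Corollary~\ref{cor:bsv}).
\end{enumerate}

\section{Algorithm and Assumptions}\label{sec:alg}
Fix $\nu\in\{2,3\}$. The choice $\nu=2$ gives a first-order method, which is Algorithm~3 of~\cite{LL}. The choice $\nu=3$ gives a second-order method.

\begin{algo}\label{alg:tr}
Choose $x^0$, $\Delta_0\in(0,1]$, $0<\gd<1<\gi$, and $\eta_1,\eta_2\in(0,1)$. For $k=0,1,\ldots$:
\begin{enumerate}
\item Build a random polynomial model $m_k$ of degree at most two. Let $s^k$ maximize the predicted decrease $P_k(s)=m_k(x^k)-m_k(x^k+s)$ over $\|s\|\le\Delta_k$.
\item Obtain an estimate $D_k$ of $A_k(s^k)$, where $A_k(s)=\Phi(x^k)-\Phi(x^k+s)$ is the actual decrease.
\item If $P_k(s^k)\ge\eta_1\Delta_k^\nu$ and $D_k\ge\eta_2P_k(s^k)$, the iteration \emph{succeeds}: set $x^{k+1}=x^k+s^k$ and $\Delta_{k+1}=\min\{1,\gi\Delta_k\}$. Otherwise it \emph{fails}: set $x^{k+1}=x^k$ and $\Delta_{k+1}=\gd\Delta_k$.
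\end{enumerate}
\end{algo}

We regard the sequence as infinite and put $\tau=\min\{k:\Delta_k\le r\}$. Let $\F_k$ represent the information available at the start of iteration $k$.

\begin{assumption}\label{ass:smooth}
The function $\Phi$ is bounded below and $\nabla\Phi$ is $L$-Lipschitz. If $\nu=3$, then $\nabla^2\Phi$ is also $L$-Lipschitz.
\end{assumption}

We measure stationarity by
\[
\chi(x)=\begin{cases}
\min\{1,\|\nabla\Phi(x)\|\},&\nu=2,\\
\min\big\{1,\max\{\|\nabla\Phi(x)\|,-\lambda_{\min}(\nabla^2\Phi(x))\}\big\},&\nu=3,
\end{cases}
\]
and write $\chi_k=\chi(x^k)$ and $Y_k=\chi_k/\Delta_k$. The scaled error of iteration $k$ is
\[
e_k=\Delta_k^{-\nu}\max\Big\{\max_{\|s\|\le\Delta_k}|P_k(s)-A_k(s)|,\ |D_k-A_k(s^k)|\Big\}.
\]
Put
\[
a=\log\gi,\qquad b=-\log\gd,\qquad q_0=\frac{a}{a+b}.
\]

\begin{assumption}\label{ass:tail}
There is a nonincreasing function $\psi:[0,\infty)\to[0,1]$ such that $\P[e_k>y\mid\F_k]\le\psi(y)$ for all $k$ and $y$. For large $y$, one of the following regimes holds, where $\beta>0$:
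\[
\begin{array}{ll}
\text{\rm(R1)}\ \ \psi(y)=q\in(0,q_0),\qquad&\text{\rm(R2)}\ \ \psi(y)=q=q_0,\\[2pt]
\text{\rm(R3)}\ \ \psi(y)=O(y^{-\beta}),&\text{\rm(R4)}\ \ \psi(y)=O(e^{-\beta y^2}).
\end{array}
\]
\end{assumption}

Regimes (R1) and (R2) cover the usual hypothesis that, with probability $1-q$, the model is fully linear (fully quadratic if $\nu=3$) and the estimate has error $O(\Delta_k^\nu)$. Each of (R3) and (R4) implies (R1) for every $q\in(0,q_0)$, after enlarging $\psi$.

\begin{assumption}\label{ass:mean}
For all $k$, $\E[\max\{0,D_k-A_k(s^k)\}\mid\F_k]\le\omega_0\Delta_k^\nu$, where
\[
\omega=\frac{\eta_1\eta_2}{\gi^\nu-\gd^\nu},\qquad \omega_0=\frac{\omega(1-\gd^\nu)}{2}.
\]
\end{assumption}

In (R1) and (R2), define
\[
\phi(z)=(1-q)\gi^{-z}+q\gd^{-z}.
\]
This function is strictly convex, with $\phi(0)=1$ and $\phi'(0)=(a+b)(q-q_0)$. In (R1) there is therefore a unique $\kappa>0$ such that
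\begin{equation}
\phi(\kappa)=1,
\end{equation}
and $\phi<1$ on $(0,\kappa)$. For example, $\gi=2$ and $\gd=1/2$ give $q_0=1/2$ and $\kappa=\log_2\frac{1-q}{q}$.

Constants may depend on $\nu$, $L$, $\psi$, $\gi$, $\gd$, $\eta_1$, $\eta_2$, and on upper bounds for $Y_0$ and $\Phi(x^0)-\inf\Phi$. They never depend on a tolerance. For a stopping time $T$, possibly infinite, put
\[
B_T=\E\sum_{k<T}\Delta_k^\nu .
\]

\begin{lemma}\label{lem:basic}
Suppose Assumptions~\ref{ass:smooth} and~\ref{ass:tail} hold.
\begin{enumerate}
\item[\rm(a)] We have $|\chi_{k+1}-\chi_k|\le L\Delta_k$ and $\gd\Delta_k\le\Delta_{k+1}\le\gi\Delta_k$.
\item[\rm(b)] We have $\P[\Delta_{k+1}\ne\gi\Delta_k\mid\F_k]\le\bar\psi(Y_k)$ for a function $\bar\psi$ in the same regime as $\psi$. Only in {\rm(R4)} does the value of $\beta$ change.
\item[\rm(c)] If Assumption~\ref{ass:mean} also holds, then $B_\infty\le(\Phi(x^0)-\inf\Phi+\omega)/\omega_0$. In particular, $\Delta_k\to0$ and $\tau<\infty$ almost surely.
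\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from the update rule, since $\chi$ is $L$-Lipschitz.

For (b), let $Y_k\ge L$. If $\|\nabla\Phi(x^k)\|\ge\chi_k$, a steepest descent step of length $\Delta_k$ decreases $\Phi$ by at least $(Y_k-L/2)\Delta_k^2$. Otherwise $\nu=3$, and a suitably signed eigenvector step decreases $\Phi$ by at least $(Y_k/2-L/6)\Delta_k^3$. Since $\Delta_k\le1$, both cases give
\[
P_k(s^k)\ge\big(\tfrac12(Y_k-L)-e_k\big)\Delta_k^\nu,
\qquad D_k\ge P_k(s^k)-2e_k\Delta_k^\nu .
\]
The iteration thus succeeds whenever $Y_k\ge L+2\eta_1+6e_k/(1-\eta_2)$. If also $Y_k\ge\gi$, then $\gi\Delta_k\le\chi_k\le1$, so the cap on the radius is inactive. We may take
\[
\bar\psi(y)=\psi\big((1-\eta_2)(y-L-2\eta_1)/6\big)
\]
for $y\ge\max\{\gi,L+2\eta_1\}$, and $\bar\psi(y)=1$ otherwise.

For (c), we use the standard potential $V_k=\Phi(x^k)-\inf\Phi+\omega\Delta_k^\nu$; compare~\cite{CMS,RVZ}. By the choice of $\omega$, both a success and a failure give
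\begin{equation}\label{eq:potential}
V_{k+1}-V_k\le-2\omega_0\Delta_k^\nu+\max\{0,D_k-A_k(s^k)\}.
\end{equation}
Take expectations, sum over $k$, and use $V_k\ge0$.
\end{proof}

The upper bounds of Section~\ref{sec:analysis} use only (a), (b), $\chi_0\le1$, and a bound on $B_\infty$. They apply to any method with these properties.

\subsection{Sample-based merit functions}
\begin{proposition}\label{prop:sample}
Let $\nu=2$ and let Assumption~\ref{ass:smooth} hold. Suppose an estimator based on $N$ samples satisfies $\E|\Phi_N(x)-\Phi(x)|\le SN^{-1/2}$ for all $x$ and $N$. Take $N_k=\lceil(2S/\omega_0)^2\Delta_k^{-4}\rceil$. Build a linear model from central differences of $\Phi_{N_k}$ with step $\Delta_k$, using new samples. Compute $D_k=\Phi_{N_k}(x^k)-\Phi_{N_k}(x^k+s^k)$ from further new samples. Then Assumption~\ref{ass:mean} holds, and Assumption~\ref{ass:tail} holds in regime {\rm(R3)} with $\beta=1$.
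\end{proposition}
\begin{proof}
Each function estimate has conditional mean absolute error at most $\omega_0\Delta_k^2/2$. This gives Assumption~\ref{ass:mean}. Each component of the model gradient has conditional mean absolute error at most $(L+\omega_0)\Delta_k/2$. Hence
\[
\E[e_k\mid\F_k]\le n(L+\omega_0)/2+L/2+\omega_0,
\]
and Markov's inequality applies.
\end{proof}

For the merit function \eqref{eq:merit}, an error $z$ in the quantile changes $\Phi$ by at most $\max\{0,\rho Q(x)+\mu\}|z|+\rho z^2/2$. The hypothesis on $\Phi_N$ therefore holds if $Q$ is bounded above and the empirical quantile has mean squared error $O(1/N)$ uniformly in $x$.

\section{Convergence Analysis}\label{sec:analysis}
We first treat almost sure convergence, then the returned point, and then the sample cost. The martingale facts that we use can be found in~\cite{Durrett}.

\subsection{Almost sure convergence}
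The usual first-order argument uses the decrease of $\Phi$ to bound the length of the path on which $\chi_k\ge\eps$. Along directions of negative curvature the decrease is quadratic in the radius, so it does not bound that length. We bound the length through the drift of the radius instead. Since $\gi^{1-q_0}\gd^{q_0}=1$, the strict arithmetic--geometric mean inequality gives
\begin{equation}\label{eq:theta}
\theta=(1-q_0)\gi+q_0\gd-1>0 .
\end{equation}

\begin{theorem}\label{thm:lim}
Let $\chi_k\ge0$ and $\Delta_k>0$ be any adapted sequences that have deterministic initial values and satisfy Lemma~\ref{lem:basic}{\rm(a)}. Suppose that for every $\eps>0$ there is a $\delta_\eps>0$ such that, for all $k$,
\[
\P[\Delta_{k+1}=\gi\Delta_k\mid\F_k]\ge1-q_0
\quad\text{on }\{\chi_k\ge\eps,\ \Delta_k\le\delta_\eps\}.
\]
Then $\chi_k\to0$ almost surely on the event $\{\Delta_k\to0\}$. In particular, $\chi_k\to0$ almost surely for Algorithm~\ref{alg:tr} under Assumptions~\ref{ass:smooth}--\ref{ass:mean}.
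\end{theorem}
\begin{proof}
Fix $\eps>0$. Put $\delta=\min\{\delta_\eps,\theta\eps/(2L\gi)\}$ and $G_k=\{\sup_{j\ge k}\Delta_j>\delta\}$. We claim that
\begin{equation}\label{eq:rebound}
\P[G_k\mid\F_k]\ge1/2\quad\text{on }\{\chi_k\ge2\eps\}.
\end{equation}
This is clear if $\Delta_k>\delta$. Otherwise, condition on $\F_k$ and let $T$ be the first $j\ge k$ with $\Delta_j>\delta$ or $\chi_j<\eps$. For $k\le j<T$,
\[
\E[\log\Delta_{j+1}\mid\F_j]\ge\log\Delta_j,
\qquad \E[\Delta_{j+1}\mid\F_j]\ge(1+\theta)\Delta_j .
\]
By the first inequality, $\log\Delta_{j\wedge T}$ is a submartingale bounded above by $\log(\gi\delta)$. It has a finite limit almost surely. On $\{T=\infty\}$, the conditional Borel--Cantelli lemma gives infinitely many increments equal to $a$. Hence $T<\infty$ almost surely.

Summing the second inequality gives
\[
\theta\,\E\Big[\sum_{k\le j<T}\Delta_j\Bigm|\F_k\Big]\le\gi\delta .
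\]
If $\chi_T<\eps$, this sum exceeds $\eps/L$. By Markov's inequality, that has conditional probability at most $L\gi\delta/(\theta\eps)\le1/2$. In the remaining case $\Delta_T>\delta$, which proves \eqref{eq:rebound}.

For $k\ge m$ we have $\P[G_k\mid\F_k]\le\P[G_m\mid\F_k]$. By L\'evy's zero--one law, the right side tends to $\one_{G_m}$ as $k\to\infty$. If $\Delta_k\to0$, then some $G_m$ does not occur, so $\P[G_k\mid\F_k]\to0$. By \eqref{eq:rebound}, $\chi_k<2\eps$ for all large $k$. Now let $\eps\to0$ along a sequence. The last assertion follows from Lemma~\ref{lem:basic}.
\end{proof}

We apply the theorem to the second-order method of~\cite{BSV}. For a vector $g$ and a symmetric matrix $H$, put
\[
\sigma(g,H)=\max\Big\{\frac{\|g\|}{\max\{1,\|H\|\}},\,-\lambda_{\min}(H)\Big\},
\]
and write $\sigma(x)=\sigma(\nabla\Phi(x),\nabla^2\Phi(x))$. The method uses exact function values and quadratic models with gradient $g_k$ and Hessian $H_k$ at $x^k$. For a fixed $c_1>0$, its steps satisfy $\|s^k\|\le\Delta_k$ and
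\begin{equation}\label{eq:fod}
P_k(s^k)\ge c_1\max\Big\{\|g_k\|\min\Big\{\frac{\|g_k\|}{\|H_k\|},\Delta_k\Big\},\,-\lambda_{\min}(H_k)\Delta_k^2\Big\}.
\end{equation}
An iteration succeeds if $A_k(s^k)\ge\eta_2P_k(s^k)$ and $\sigma(g_k,H_k)\ge\eta_1\Delta_k$, where $\eta_1>0$ and $\eta_2\in(0,1)$. The step is then taken and the radius becomes $\min\{\gamma\Delta_k,\Delta_{\max}\}$, with $\gamma>1$. Otherwise the iterate is kept and the radius becomes $\Delta_k/\gamma$.

A model is \emph{fully quadratic} if its errors in value, gradient, and Hessian on the trust region are at most $K\Delta_k^3$, $K\Delta_k^2$, and $K\Delta_k$, for a fixed $K$.

\begin{corollary}\label{cor:bsv}
Suppose $\Phi$ is bounded below and has an $L$-Lipschitz Hessian. If each model is fully quadratic with conditional probability at least $1/2$, then the method just described satisfies $\lim_k\sigma(x^k)=0$ almost surely.
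\end{corollary}
\begin{proof}
Here $q_0=1/2$. Let $v=\|\nabla\Phi\|/\max\{1,\|\nabla^2\Phi\|\}$. Along a line traversed at unit speed, $|v'|\le1+Lv$ almost everywhere. Thus $\min\{1,\sigma\}$ is $(1+L)$-Lipschitz, and we take $\chi_k=\min\{1,\sigma(x^k)\}$. The remaining hypotheses are the facts on which the liminf proof in~\cite{BSV} rests. We verify them for completeness.

Write $\sigma_k=\sigma(g_k,H_k)$. By \eqref{eq:fod},
\[
P_k(s^k)\ge c_1\sigma_k\min\{\sigma_k,\Delta_k,\Delta_k^2\}.
\]
The radii are bounded, so each success decreases $\Phi$ by at least a constant times $\Delta_k^3$. The cubes of the successful radii are therefore summable. After the first success, every radius is at most $\gamma$ times the latest successful one, and failures shrink it geometrically. Hence $\Delta_k\to0$.

If $\sigma(x^k)\ge\eps$ and the model is fully quadratic, then
\[
\sigma_k\ge\min\Big\{\frac{\eps-K\Delta_k^2}{1+K\Delta_k},\ \eps-K\Delta_k\Big\}.
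\]
For small $\Delta_k$ this gives $\sigma_k\ge\eps/2$ and $P_k(s^k)\ge c_1\eps\Delta_k^2/2$, whereas $|A_k(s^k)-P_k(s^k)|\le2K\Delta_k^3$. Below some deterministic radius $\delta_\eps\le\Delta_{\max}/\gamma$, the iteration thus succeeds and $\Delta_{k+1}=\gamma\Delta_k$. Theorem~\ref{thm:lim} applies.
\end{proof}

\subsection{Probability guarantee at termination}
We return to Algorithm~\ref{alg:tr}. The ratio $Y_k$ can drift upward when it is small. We therefore weight a function of $Y_k$ by $\chi_k^\nu$. Where $Y_k$ is bounded, this weight is $O(\Delta_k^\nu)$, and these terms are summable. For $y>0$, define
\[
(\T h)(y)=\Big(1+\frac Ly\Big)^{\nu}
\left[(1-\bar\psi(y))\,h\Big(\frac{y+L}{\gi}\Big)+\bar\psi(y)\,h\Big(\frac{y+L}{\gd}\Big)\right].
\]

\begin{lemma}\label{lem:drift}
Suppose Lemma~\ref{lem:basic}{\rm(a)} and {\rm(b)} hold. Let $h\ge0$ be nondecreasing on $[0,\infty)$, let $y_0>0$, and let $w\ge0$ vanish on $[0,y_0)$. If $\T h\le h-w$ on $[y_0,\infty)$, then every stopping time $T$ satisfies
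\[
\E\big[\chi_T^\nu h(Y_T)\one_{\{T<\infty\}}\big]+\E\sum_{k<T}\chi_k^\nu w(Y_k)
\le h(Y_0)+C_hB_T,
\]
where $C_h=(y_0+L)^\nu h((y_0+L)/\gd)$.
\end{lemma}
\begin{proof}
Let $W_k=\chi_k^\nu h(Y_k)$. We have $\chi_{k+1}\le(Y_k+L)\Delta_k$. Thus $Y_{k+1}\le(Y_k+L)/\gd$ always, and $Y_{k+1}\le(Y_k+L)/\gi$ when the radius is multiplied by $\gi$.

If $Y_k\ge y_0$, monotonicity of $h$ gives $\E[W_{k+1}\mid\F_k]\le\chi_k^\nu(\T h)(Y_k)$. If $Y_k<y_0$, then $W_{k+1}\le C_h\Delta_k^\nu$. In both cases,
\[
\E[W_{k+1}\mid\F_k]\le W_k-\chi_k^\nu w(Y_k)+C_h\Delta_k^\nu .
\]
Each $W_k$ is bounded. Sum over $k<T\wedge m$, take expectations, and let $m\to\infty$, using Fatou's lemma and monotone convergence.
\end{proof}

The next table lists a weight $\mathcal H$ and a rate $R$ for each regime. In (R3), $\lambda>0$ is a parameter. In (R4), $c_2=\beta\gd^2/2$, where $\beta$ is the constant of $\bar\psi$.
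\begin{equation}\label{eq:table}
\begin{array}{c|c|c}
\text{regime}&\mathcal H(y)&R(r)\\ \hline
\text{(R1)}&y^\kappa&r^{\kappa/(\kappa+\nu)}\\[2pt]
\text{(R2)}&\log_+y&(\log(1/r))^{-1/\nu}\\[2pt]
\text{(R3)}&\exp(\lambda\log_+^2y)&r\exp\sqrt{(\nu/\lambda)\log(1/r)}\\[2pt]
\text{(R4)}&\exp(c_2y^2)&r\sqrt{\log(1/r)}
\end{array}
\end{equation}

\begin{theorem}\label{thm:stop}
Suppose Assumptions~\ref{ass:smooth}--\ref{ass:mean} hold. In {\rm(R3)}, fix $\lambda<\beta/(2b)$. There is a constant $M$ such that, for every stopping time $T$,
\begin{equation}\label{eq:moment}
\E\big[\chi_T^\nu\,\mathcal H(\chi_T/\Delta_T)\one_{\{T<\infty\}}\big]\le M .
\end{equation}
For each $\zeta\in(0,1)$, with probability at least $1-\zeta$,
\begin{equation}\label{eq:uniform}
\chi_k^\nu\,\mathcal H(\chi_k/\Delta_k)\le M/\zeta\quad\text{for all }k .
\end{equation}
On this event, $\chi_\tau\le C_\zeta R(r)$ for all $r\le1/2$, where $C_\zeta$ is a constant.
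\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:basic}(c) and~\ref{lem:drift}, \eqref{eq:moment} follows once we find a nondecreasing $h\ge\mathcal H$ with $\T h\le h$ for all large $y$.

In (R1), for large $y$, the operator $\T$ maps $y^z$ to $\phi(z)(1+L/y)^{\nu+z}y^z$. Put
\begin{equation}\label{eq:h1}
\kappa'=\max\{\kappa/2,\kappa-1/2\},\qquad h_1(y)=y^\kappa+y^{\kappa'} .
\end{equation}
Then
\[
\T h_1-h_1=-(1-\phi(\kappa'))y^{\kappa'}+O(y^{\kappa-1}).
\]
This is eventually negative, because $\phi(\kappa')<1$ and $\kappa'>\kappa-1$.

In (R2), take $h(y)=1+\log y-y^{-1/2}$ for $y\ge1$, and $h(y)=0$ otherwise. Since $(1-q_0)a=q_0b$,
\[
\T h-h=-(\phi(-1/2)-1)y^{-1/2}+O(y^{-1}\log y).
\]
This is eventually negative, because $\phi$ now has its strict minimum at zero.

In (R3), take $h=\mathcal H$. Then $\T h/h=O(y^{-2\lambda a})+O(y^{2\lambda b-\beta})\to0$.

In (R4), take $h=\mathcal H$. The first term of $\T h$ is at most $\exp(c_2y^2/\gi^2+O(y))$, which is $o(h(y))$. The second term is at most $\exp(-\beta y^2/2+O(y))$, which tends to zero.

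To obtain \eqref{eq:uniform}, apply \eqref{eq:moment} to the first index at which it is violated. On the event \eqref{eq:uniform} we have $\chi_\tau^\nu\mathcal H(\chi_\tau/r)\le M/\zeta$. In (R1) this is the stated rate. In (R2), either $\chi_\tau\le\sqrt r$ or $\chi_\tau^\nu\log(1/r)\le2M/\zeta$. In (R3) and (R4), either $\chi_\tau\le r$ or $\mathcal H(\chi_\tau/r)\le M/(\zeta r^\nu)$. Solving these inequalities gives the remaining rates.
\end{proof}

\subsection{Sample complexity}
The same functions control the time that the method spends at a radius much smaller than $\chi_k$.

\begin{theorem}\label{thm:occ}
Suppose Lemma~\ref{lem:basic}{\rm(a)} and {\rm(b)} hold in regime {\rm(R1)}. There is a constant $C$ such that, for every stopping time $T$ and every $t\ge0$,
\[
\E\sum_{k<T}\chi_k^\nu\,\one_{\{\chi_k\ge t\Delta_k\}}\le\frac{C(1+B_T)}{(1+t)^{\kappa}} .
\]
In particular, $B_\infty<\infty$ implies $\E\sum_k\chi_k^\nu<\infty$.
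\end{theorem}
\begin{proof}
Let $h_1$ and $\kappa'$ be as in \eqref{eq:h1}, and let $h_2(y)=y^{\kappa'}$. There are $y_0\ge1$ and $\iota>0$ such that $\T h_1\le h_1$ and $\T h_2\le(1-\iota)h_2$ on $[y_0,\infty)$.

For $t\ge y_0$, put $h=\min\{h_1,t^{\kappa-\kappa'}h_2\}$. The operator $\T$ is linear and preserves order, so $\T h\le h$ on $[y_0,\infty)$. For $y\ge t$ we have $h(y)=t^{\kappa-\kappa'}h_2(y)\ge t^\kappa$, and therefore $\T h(y)\le h(y)-\iota t^\kappa$.

Apply Lemma~\ref{lem:drift} with $w=\iota t^\kappa\one_{[t,\infty)}$. Since $h\le h_1$, its right side is at most $h_1(Y_0)+C_{h_1}B_T$, which does not depend on $t$. This proves the claim for $t\ge y_0$. For smaller $t$, use the bound at $y_0$ and note that the terms with $Y_k<y_0$ contribute at most $y_0^\nu B_T$.
\end{proof}

Suppose that an iteration costs $\Delta_k^{-\ell}$ for a fixed $\ell>0$. In Proposition~\ref{prop:sample} and in~\cite{LL}, $\ell=4$ up to a constant factor. Define
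\[
\mathcal N_\eps=\sum_{k\ge0}\Delta_k^{-\ell}\,\one_{\{\chi_k\ge\eps\}} .
\]
This is at least the cost of reaching the first iterate with $\chi_k<\eps$.

\begin{corollary}\label{cor:cost}
Suppose Assumptions~\ref{ass:smooth}--\ref{ass:mean} hold in regime {\rm(R1)}. If $\ell<\kappa$, then $\E\mathcal N_\eps=O(\eps^{-\ell-\nu})$. If $\ell>\kappa$, then for each fixed $\zeta\in(0,1)$ we have $\mathcal N_\eps=O(\eps^{-\ell-\nu\ell/\kappa})$ with probability at least $1-\zeta$.
\end{corollary}
\begin{proof}
Let $I(u)$ be the expected number of indices with $\chi_k\ge\eps$ and $\Delta_k\le u$. Theorem~\ref{thm:occ} gives a constant $M'$ with
\[
I(u)\le M'\eps^{-\nu}\min\{1,(u/\eps)^\kappa\}.
\]
Since $\E\mathcal N_\eps=\int_0^\infty\ell u^{-\ell-1}I(u)\,du$, the first claim follows.

For the second, define $u_*$ by $M'\eps^{-\nu}(u_*/\eps)^\kappa=\zeta/2$. With probability at least $1-\zeta/2$, no counted iteration has radius at most $u_*$. The expected cost of the other counted iterations is at most
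\[
\int_{u_*}^\infty\ell u^{-\ell-1}I(u)\,du\le\frac{\zeta}{2}\,\frac{\ell}{\ell-\kappa}\,u_*^{-\ell}.
\]
Markov's inequality gives $\mathcal N_\eps\le\ell u_*^{-\ell}/(\ell-\kappa)$ with probability at least $1-\zeta$.
\end{proof}

In (R3) and (R4), $\kappa$ can be taken arbitrarily large, so the first bound holds for every $\ell$.

\section{Lower Bounds}
The rates above are attained on a long, shallow slope with exact function values.

\begin{theorem}\label{thm:lower}
Fix $\gi,\gd,\eta_1,\eta_2$, and $\zeta\in(0,1)$. Consider one of the following cases:
\begin{itemize}
\item regime {\rm(R1)} with any prescribed $q$, or regime {\rm(R2)}, and $\nu\in\{2,3\}$;
\item regime {\rm(R3)} with any prescribed $\beta$ and $\lambda>\beta/(2b)$, or regime {\rm(R4)}, and $\nu=2$.
\end{itemize}
There are constants $L,c>0$ and a function $\psi$ in that regime with the following properties.
\begin{enumerate}
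\item[\rm(i)] For every small $r$, some instance has $\P[\chi_\tau\ge cR(r)]\ge1-\zeta$.
\item[\rm(ii)] In {\rm(R1)}, fix $\ell>0$. For every small $\eps$, on some instance the cost of reaching $\chi_k<\eps$ is $\Omega(\eps^{-\ell-\nu\max\{1,\ell/\kappa\}})$ with probability at least $1-\zeta$.
\end{enumerate}
The instances satisfy Assumptions~\ref{ass:smooth}--\ref{ass:mean}, with $n=\nu-1$, $D_k=A_k(s^k)$, $Y_0\le1$, and $\Phi(x^0)-\inf\Phi\le2$.
\end{theorem}
\begin{proof}
Let $\varphi\ge0$ be a smooth convex function on $\R$ with $\varphi(z)=|z|$ for $|z|\ge1/2$. Put $c_0=\eta_1\eta_2/(2\gi)$. For $0<\eps\le c_0$, define
\[
\Phi(x)=\begin{cases}
\eps\varphi(x_1),&\nu=2,\\
\eps^2\varphi(x_1)+c_0\eps^3\cos(x_2/\eps),&\nu=3.
\end{cases}
\]
Assumption~\ref{ass:smooth} holds with $L$ independent of $\eps$. Start from $x_1^0=\eps^{1-\nu}$ and $\Delta_0=\eps$, with $x_2^0=0$ if $\nu=3$. Write
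\[
U_k=\eps/\Delta_k,\qquad t=\eps/r,\qquad \bar\Delta=\eps/(2c_0)\le1/2 .
\]
Our choices will always have $t\ge2$. Let $\tau'$ be the first index with $x_1^k<1$.

In each construction we check that, for $k<\tau'$,
\begin{equation}\label{eq:invariant}
\Delta_k\le\bar\Delta,\qquad\text{and }x_2^k=0\text{ if }\nu=3 .
\end{equation}
For these $k$, it follows that $\chi_k\ge c_0\eps$ and that $\varphi$ is linear on the trust region. Reaching $\tau'$ requires a path of length at least $\eps^{1-\nu}/2$, so
\begin{equation}\label{eq:long}
\tau'\ge c_0\eps^{-\nu}.
\end{equation}
To prove (i), it suffices to choose $\eps$ of order $R(r)$ so that $\P[\tau'\le\tau]\le\zeta$.

\medskip\noindent
\emph{Regimes {\rm(R1)} and {\rm(R2)}.}
Independently at each iteration, let $m_k$ be constant with probability $q$. Otherwise let it be the Taylor polynomial of degree $\nu-1$ at $x^k$, which has $e_k\le L/2$. Assumption~\ref{ass:tail} then holds.

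Suppose that $k<\tau'$ and \eqref{eq:invariant} holds. The Taylor model gives a step of length $\Delta_k$ in the negative $x_1$ direction. For $\nu=3$, this is because
\[
\eps^2s_1-\tfrac12c_0\eps s_2^2\ \ge\ \eps^2s_1-\tfrac12c_0\eps(\Delta_k^2-s_1^2)
\]
on the trust region, and the right side is strictly increasing for $s_1\ge-\Delta_k$, since $c_0\Delta_k<\eps$. The predicted and actual decreases both equal $\eps^{\nu-1}\Delta_k$.

Call iteration $k$ \emph{blocked} if $U_k<\eta_1^{1/(\nu-1)}$. A blocked iteration fails. Any other iteration succeeds exactly when the Taylor model is used, and then $\Delta_{k+1}=\gi\Delta_k\le\bar\Delta$. This proves \eqref{eq:invariant} by induction.

Let $T=\tau\wedge\tau'$, and let $Z$ count the blocked iterations before $T$. Consider $U_k^\kappa$ in (R1) and $\log U_k$ in (R2). This quantity has zero conditional drift at unblocked iterations. At blocked iterations it increases by at least a positive constant, because $U_k\ge2c_0$. Since $U_k\le t/\gd$ for $k\le T$, summing the drifts gives
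\[
\E Z\le C\mathcal H(t).
\]
By \eqref{eq:theta}, the radius has conditional drift at least $\theta\Delta_k$ at unblocked iterations. It decreases by at most $\bar\Delta$ at blocked ones. Therefore
\[
\theta\,\E\sum_{k<T,\ k\text{ unblocked}}\Delta_k\le\bar\Delta(1+\E Z).
\]
The sum bounds the distance traveled before $T$. Markov's inequality yields
\begin{equation}\label{eq:escape}
\P[\tau'\le\tau]\le C'\eps^\nu\mathcal H(\eps/r).
\end{equation}
If $\eps$ is a sufficiently small constant multiple of $R(r)$, the right side is at most $\zeta$. This proves (i) in these regimes.

For (ii), \eqref{eq:invariant} and \eqref{eq:long} show that the iterations before $\tau'$ cost $\Omega(\eps^{-\ell-\nu})$. Next take $r=C''\eps^{1+\nu/\kappa}$ with $C''$ large. By \eqref{eq:escape}, with probability at least $1-\zeta$ one of these iterations has radius at most $r$ and costs $\Omega(\eps^{-\ell-\nu\ell/\kappa})$. All of them have $\chi_k\ge c_0\eps$. Replacing $\eps$ by $\eps/c_0$ gives (ii).

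\medskip\noindent
\emph{Regimes {\rm(R3)} and {\rm(R4)}.}
Use a linear model with slope $\Phi'(x^k)+\Delta_k\xi_k$, where the $\xi_k$ are independent copies of a symmetric variable $\xi$. In (R3), let $\P[\xi\le-y]=\frac12(1+y)^{-\beta}$ for $y\ge0$. In (R4), let $\xi$ be standard normal. Assumption~\ref{ass:tail} holds because $e_k\le|\xi_k|+L/2$.

A success requires $\eps\Delta_k\ge D_k\ge\eta_1\eta_2\Delta_k^2$, which gives \eqref{eq:invariant}. For $k<\tau'$, the iteration fails whenever $\xi_k\le-U_k$, since the model is then flat or its step goes uphill.

From any state before $\tau\wedge\tau'$, at most $J=\lceil b^{-1}\log(t/(2c_0))\rceil$ consecutive failures cause termination. Read backward, the values of $U_k$ in such a run are at most $t,t\gd,t\gd^2,\ldots$. The run thus has conditional probability at least
\[
\pi=\prod_{j=0}^{J-1}\P[\xi\le-t\gd^j].
\]
Dividing the initial iterations into blocks of length $J$ and using \eqref{eq:long}, we obtain
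\[
\P[\tau'\le\tau]\le(1-\pi)^{c_0/(J\eps^2)-1}.
\]
It remains to make $\pi/(J\eps^2)$ tend to infinity as $r\to0$.

In (R3), $\log(1/\pi)\le\frac{\beta}{2b}\log^2t+O(\log t)$. With $\eps=R(r)$, we have $\pi\ge r^{\beta/(b\lambda)+o(1)}$ and $J\eps^2=r^{2+o(1)}$. This suffices because $\beta/(b\lambda)<2$.

In (R4), $\log(1/\pi)=O(t^2)$. If $\eps$ is a sufficiently small constant multiple of $R(r)$, then $\pi\ge r$, which also suffices.
\end{proof}

For example, take $\nu=2$, $\gi=2$, $\gd=1/2$, and models that are accurate with probability $0.8$. Then $\kappa=2$, and the worst-case gradient norm at termination has order $\sqrt r$.

\begin{remark}
Theorem~6.2 of~\cite{LL} asserts that $\Psi_k=\max\{\|\nabla\Phi(x^k)\|/\Delta_k,\mathcal L\}$ is a supermartingale, where $\mathcal L$ depends only on smoothness, accuracy, and algorithmic constants. The bound \eqref{eq:linear} is deduced from this by optional stopping. Our instances for (R1) with $\nu=2$ have bounded level sets, probabilistically fully linear models, and exact estimates. They satisfy the hypotheses of that theorem, with $q>0$ as small as desired. Their values of $\Psi_0$ are bounded, yet $\chi_\tau/r\ge cr^{-2/(\kappa+2)}$ with probability at least $1/2$. The assertion is therefore false as stated there.

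Our instances do not use empirical quantiles. They show that \eqref{eq:linear} does not follow from the accuracy conditions, and they do not decide it for a particular sampling scheme.
\end{remark}

\begin{remark}
The threshold $q_0$ in Theorem~\ref{thm:lim} cannot be raised; compare~\cite{HZ}. Take $\nu=2$, $\Phi=\varphi$, and the first model above with $q>q_0$. Then $\Delta_k\le\prod_{j<k}\Gamma_j$, where the independent factors $\Gamma_j$ equal $\gd$ with probability $q$ and $\gi$ otherwise. Since $\E\log\Gamma_j<0$, these products have an almost surely finite sum, whose law does not depend on $x^0$. For large $x^0$, with probability at least $1/2$, we thus have $\chi_k=1$ for all $k$ although $\Delta_k\to0$.
\end{remark}

\section{A Modified Termination Rule}
The radius test loses accuracy because it accepts the first of as many as $r^{-\nu}$ opportunities to stop. The following rule compensates for their number. Its random stop is in the spirit of the randomized output of Ghadimi and Lan~\cite{GL}.

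\begin{algo}\label{alg:new}
Let $0<r<\Delta_0$ and $J=1+\lceil\nu\log(1/r)/\log(1/q_0)\rceil$. Run Algorithm~\ref{alg:tr}, and call a failed iteration with $\gd\Delta_k<r$ an \emph{alarm}. At each alarm:
\begin{enumerate}
\item Set $\Delta_{k+1}=r$.
\item If the last $J$ iterations were all alarms, stop. Otherwise stop with probability $r^\nu$, using an independent coin.
\end{enumerate}
On stopping at iteration $k$, set $\hat\tau=k+1$ and return $x^{\hat\tau}=x^k$.
\end{algo}

The test on consecutive alarms lets the method stop quickly at a point where no step succeeds. We include past coins in $\F_k$.

\begin{theorem}\label{thm:rule}
Suppose Assumptions~\ref{ass:smooth}--\ref{ass:mean} hold for Algorithm~\ref{alg:new} in regime {\rm(R1)}. There is a constant $C$, independent of $r$, such that
\[
\E\hat\tau\le Cr^{-\nu}
\qquad\text{and}\qquad
\P[\chi_{\hat\tau}\ge tr]\le Ct^{-\nu-\kappa}\quad\text{for all }t>0 .
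\]
If an iteration costs $\Delta_k^{-\ell}$, the expected total cost is at most $Cr^{-\ell-\nu}$, for every $\ell>0$.
\end{theorem}
\begin{proof}
The modified radius update still satisfies Lemma~\ref{lem:basic}(a) and (b). An alarm adds at most $\omega r^\nu$ to the right side of \eqref{eq:potential}. Because of the coin, the expected number of alarms before $\hat\tau$ is at most $r^{-\nu}$. Hence
\[
B_{\hat\tau}\le(\Phi(x^0)-\inf\Phi+2\omega)/\omega_0 .
\]
Since $\Delta_k\ge r$ throughout, the bounds on $\E\hat\tau$ and on the cost follow.

For the tail bound, we may assume that $t$ is large enough that $\bar\psi=q$ on $[t,\infty)$. Let $Z$ count the alarms $k<\hat\tau$ with $\chi_k\ge tr$. Each has $Y_k\ge\gd t$, so Theorem~\ref{thm:occ} gives
\[
\E Z\le C'(tr)^{-\nu}t^{-\kappa}.
\]
The probability of stopping by the coin at one of these alarms is at most $r^\nu\E Z$.

Suppose instead that $J$ consecutive alarms stop the method at a point with $\chi\ge tr$. The iterate does not move during this run, so its first alarm is counted by $Z$. The next $J-1$ iterations have radius $r$ and $Y_k\ge t$. They all fail with conditional probability at most $q^{J-1}\le r^\nu$. Summing over the possible first alarms bounds this case by $r^\nu\E Z$ as well. Thus $\P[\chi_{\hat\tau}\ge tr]\le2C't^{-\nu-\kappa}$.
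\end{proof}

For $\nu=2$ and $\delta\le1$, the theorem gives an inequality of the form \eqref{eq:linear}, with a constant that also depends on the initial objective gap. In the setting of Proposition~\ref{prop:sample}, the tail bound holds for every $\kappa>0$, and the expected number of samples is $O(r^{-6})$ in fixed dimension.

\section{Concluding Remarks}
Under our assumptions, a radius that tends to zero forces stationarity along the whole sequence, at first and at second order. The first time that the radius becomes small certifies less, and \eqref{eq:table} gives the loss. A floor on the radius, combined with a delayed stop, removes this loss at the usual worst-case order of iterations when the failure probability is below the threshold.

The constants involve smoothness and accuracy parameters that a user may not know. The lower bounds are worst-case statements, with instances that depend on the tolerance. We have not shown that the second-order rates in (R3) and (R4) are sharp, and we have not determined the exact order of the sample cost when $\ell=\kappa$.

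\end{document}
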